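# Global convergence of model-trust region algorithms for the one-dimensional semiconductor device equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Scharfetter–Gummel discretization of the stationary one-dimensional drift-diffusion equations is written as a system for the potential alone, with the total current prescribed. Its residual map is shown to be a global diffeomorphism. This holds for every mesh and doping profile, for field-independent mobilities, and for smooth recombination laws which are nondecreasing in both densities and nonpositive below equilibrium, including that of Shockley, Read and Hall. A model-trust region algorithm therefore converges q-quadratically from any starting point and at any current, provided that the continuity equations are solved exactly at each trial point. The number of steps is bounded in terms of the data, the initial residual and radius, and the tolerance, independently of the mesh. With no recombination, constant mobilities and a polynomially fine mesh, the bound is polynomial in the magnitude of the data. For an unilluminated device, any prescribed voltage is then reached by bisection on the current.

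*Keywords:* Model-trust region algorithms; Nonlinear equations; Semiconductor device equations; Global convergence

## 1. Introduction

This paper deals with the solution of the discrete semiconductor device equations when no good initial guess is available. That difficulty motivated McCartin's model-trust region algorithm [11], which was tested on a $p$–$n$ diode [12]. The general theory of such algorithms does not guarantee that a device problem will be solved, since the iterates may approach a nonzero local minimum of the residual or escape to infinity. To exclude this, one wants a bound for the inverse Jacobian on an entire level set. The damped Newton theory of Bank and Rose [4] takes such a bound as a hypothesis.

We know of no previous verification of this hypothesis for the device equations at arbitrary bias. The convergence theory of Gummel's iteration [7] requires restrictions such as small bias [8,9], and the linearized equations can be badly conditioned [3]. At prescribed voltage there may even be several solutions [2], and the current is then a useful continuation parameter [6]. The closest earlier result is that of Alabau [1], who proved that the one-dimensional differential equations have exactly one solution for each prescribed current when recombination vanishes.

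We show that prescribing the current removes every obstruction to global convergence in one dimension. For field-independent mobilities and monotone recombination laws (see Eq. (8)), the discrete equations have a unique solution. The algorithm finds it from any starting point, in a number of steps bounded independently of the mesh (Theorem 2). This also extends Alabau's existence and uniqueness theorem to devices with recombination. For zero recombination, constant mobilities and fine meshes, the number of steps is polynomial in the magnitude of the data (Theorem 3). Both results carry over to prescribed voltage if there is no illumination (Theorem 4).

We begin with the algorithm and the formulation to which it is applied. We then establish the mathematical properties of this formulation, treat prescribed voltage, and check the hypotheses for a diode. Arithmetic is exact throughout. General background may be found in [5] for the algorithms and in [10] for the device equations.

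## 2. Model-trust region algorithms

Let $F:\mathbb R^N\to\mathbb R^N$ be twice continuously differentiable and let $f:=\frac12\|F\|^2$. A subscript $c$ denotes evaluation at the current iterate, $z_c$. The Newton step is $s_N:=-(F_c')^{-1}F_c$, and the reduction predicted for a step $s$ is

$$P(s):=f_c-\tfrac12\|F_c+F_c's\|^2. \tag{1}$$

If $\|s_N\|$ does not exceed the radius, $\delta_c$, then the trial step is $s_N$. Otherwise, it is a point of norm $\delta_c$ on the quadratic interpolant of [11]:

$$\sigma(\theta):=\theta^2s_N-\theta(1-\theta)\beta\nabla f_c,\quad 0\le\theta\le1,\qquad \beta:=\frac{\sqrt2\,\|F_c\|}{\|F_c'\nabla f_c\|}. \tag{2}$$

Alternatively, it may be any step of norm $\delta_c$ which predicts at least as much reduction as every multiple of $-\nabla f_c$ in the trust region. This covers the "hook" and "double dogleg" steps [5].

In place of the directional derivative test of [11], we use the customary ratio test. The step is accepted if $f_c-f(z_c+s)\ge P(s)/10$, and the next radius is then taken in $[\delta_c,2\delta_c]$. Otherwise, the step is rejected and the next radius is taken in $[\|s\|/10,\|s\|/2]$. Step counts include rejected steps. The letter $c$, when not a subscript, denotes a positive absolute constant which may change between occurrences.

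**Lemma 1.** *If $\Gamma\ge1$ bounds $\|F_c'\|$ and $\|(F_c')^{-1}\|$, then each of these trial steps satisfies*

$$P(s)\ge\frac{\|F_c\|\,\|s\|}{12\Gamma^5}. \tag{3}$$

**Proof.** Put $\varphi:=\|F_c\|$. Then $\|s\|\le\|s_N\|\le\Gamma\varphi$ and $\|\nabla f_c\|\ge\varphi/\Gamma$. For the Newton step, $P=\varphi^2/2$. For the alternative steps,

$$P\ge\tfrac12\|\nabla f_c\|\min(\|s\|,\|\nabla f_c\|/\Gamma^2)\ge\varphi\|s\|/(2\Gamma^5).$$

For the interpolant, put $\kappa:=\|\nabla f_c\|^2/(\varphi\|F_c'\nabla f_c\|)\ge\Gamma^{-2}$. Expansion of Eq. (1) gives

$$P(\sigma(\theta))=\varphi^2\left[\theta^3(2-\tfrac32\theta)+\sqrt2\,\kappa\,\theta(1-\theta)(1-\theta^2)\right]\ge\frac{\varphi^2\theta}{8\Gamma^2}, \tag{4}$$

where we use the first term for $\theta\ge\frac12$ and the second for $\theta\le\frac12$. Finally, $\|\sigma\|\le\Gamma\|F_c'\sigma\|\le\sqrt2\,\Gamma\varphi\theta$. □

The next result is a quantitative form of the standard convergence argument.

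**Theorem 1.** *Let $\Gamma\ge1$ bound $\|F(z_0)\|$, $\delta_0$ and $1/\delta_0$, and suppose that*

$$\|F'\|,\ \|(F')^{-1}\|,\ \|F''\|\le\Gamma\quad\text{on}\quad\mathcal L:=\{z:\|F(z)\|\le\|F(z_0)\|+1\}. \tag{5}$$

*Then the iterates converge q-quadratically to a zero of $F$. For $\varepsilon\le\frac14$, we have $\|F\|\le\varepsilon$ after at most $c\Gamma^{12}+\log_2\log_2(1/\varepsilon)$ steps.*

**Proof.** Let $\ell:=\|s\|$, $\varphi:=\|F_c\|$ and $r:=1/(24\Gamma^6)$. By continuity, a segment of length at most $1/\Gamma$ issuing from an iterate stays in $\mathcal L$. Hence, for $\ell\le r$, the actual reduction falls short of $P(s)$ by at most

$$\tfrac12\Gamma\varphi\ell^2+\tfrac18\Gamma^2\ell^4\le\Gamma\varphi\ell^2\le\tfrac12P(s).$$

Such steps are accepted, so the radius never falls below $r/10$.

By Eq. (3), an accepted step lowers $\|F\|$ by at least $\ell/(120\Gamma^5)$. Thus, at most $c\Gamma^{12}$ accepted steps have $\ell\ge r/10$. A rejection at least halves the radius and an acceptance at most doubles it. The rejections therefore outnumber the preceding acceptances by at most $\log_2(240\Gamma^7)$.

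It follows that a step with $\ell<r/10$ occurs within $c\Gamma^{12}$ steps. It is a Newton step, and the next Newton step has length $\ell_+\le\Gamma^2\ell^2/2<\ell$. All later steps are therefore accepted Newton steps. The quantity $\Gamma^2\ell<\frac12$, which bounds $\|F\|$, is at least squared by each of them. □

## 3. The current-driven equations

We scale the device to unit length, the densities by the intrinsic density, and the potential, $\psi$, by the thermal voltage. With $E:=\psi'$, the equations are

$$\lambda^2E'=n-p-C,\quad J_n=\mu_n(n'-nE),\quad J_p=-\mu_p(p'+pE),\quad J_n'=-J_p'=R(x,n,p). \tag{6}$$

Here $C(x)$ is the doping, and the positive mobilities depend on $x$ only. At both contacts, $n$ and $p$ take given positive values with $np=1$. The total current, $I:=J_n+J_p$, is constant, and the applied voltage is

$$V:=\ln\frac{n(1)}{n(0)}-\int_0^1E\,dx. \tag{7}$$

We assume that $R$ is twice continuously differentiable in $n,p\ge0$, and that $R$ and these derivatives are bounded on bounded sets, uniformly in $x$. A constant "depends on $R$" only through these bounds. Our structural hypothesis is

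$$R_n:=\partial R/\partial n\ge0,\qquad R_p:=\partial R/\partial p\ge0,\qquad R\le0\ \text{ when }np\le1. \tag{8}$$

Take any mesh $0=x_0<\dots<x_N=1$, $N\ge2$. Put $h_i:=x_i-x_{i-1}$, $h:=\max h_i$ and $w_i:=(h_i+h_{i+1})/2$. On the $i$th cell, $E$ and the mobilities are constant. With $B(t):=t/(e^t-1)$ and $t_i:=h_iE_i$, the Scharfetter–Gummel currents [13] are

$$J_{n,i}=\frac{\mu_{n,i}}{h_i}[B(t_i)n_i-B(-t_i)n_{i-1}],\qquad J_{p,i}=\frac{\mu_{p,i}}{h_i}[B(t_i)p_{i-1}-B(-t_i)p_i]. \tag{9}$$

The discrete equations, for $1\le i<N$, are

$$J_{n,i+1}-J_{n,i}=J_{p,i}-J_{p,i+1}=w_iR(x_i,n_i,p_i), \tag{10}$$

$$\lambda^2(E_{i+1}-E_i)=w_i(n_i-p_i-C_i). \tag{11}$$

Nodal vectors carry the norm $\|C\|^2:=\sum w_iC_i^2$. From now on, $K\ge2$ is a bound for $\lambda$, the mobilities, their reciprocals, the contact densities, $\|C\|$ and $-R(x,0,0)$. In particular, $R\ge-K$.

As in Gummel's method, we first solve for the densities with the potential frozen.

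**Lemma 2.** *For every $E\in\mathbb R^N$, Eq. (10) has exactly one nonnegative solution. It is positive and twice continuously differentiable in $E$.*

**Proof.** With $W:=\operatorname{diag}(w_i)$, Eq. (10) reads $A_nn+WR=b_n$, $A_pp+WR=b_p$. The vectors $b_n,b_p$ are nonnegative and nonzero. The matrices are irreducible tridiagonal M-matrices whose column sums are nonnegative and not all zero. Every nonnegative solution lies in the box

$$0\le n\le A_n^{-1}(b_n+Kw),\qquad 0\le p\le A_p^{-1}(b_p+Kw).$$

Let $\gamma>0$ bound $R_n$ and $R_p$ there. Since $R\ge-K$, and $R\le0$ when either density vanishes, the map

$$n\mapsto(A_n+\gamma W)^{-1}[b_n+W(\gamma n-R)],\qquad p\mapsto(A_p+\gamma W)^{-1}[b_p+W(\gamma p-R)] \tag{12}$$

sends the box to positive vectors in the box.

In the norm $\sum w_i(|n_i|+|p_i|)$, the map $(n,p)\mapsto(\gamma n-R,\gamma p-R)$ has Lipschitz constant $\gamma$. For either matrix $A$, the column sums give $\gamma w^{\mathrm T}(A+\gamma W)^{-1}<(1,\dots,1)$. Hence Eq. (12) is a contraction. The implicit function theorem supplies the smoothness. □

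For $R=0$, this evaluation consists of two tridiagonal solves. Otherwise, it is an inner iteration, which we regard as carried out exactly. It determines the densities and the total current, $\mathcal I$.

Our unknown is the potential, in the coordinates

$$z:=(E_1,\xi),\qquad\xi_i:=\lambda^2(E_{i+1}-E_i)/w_i,\qquad\|z\|^2:=E_1^2+\|\xi\|^2. \tag{13}$$

Note that $\max|E_i|\le(1+K^2)\|z\|$. For a prescribed current $I$, the residual is

$$F(z):=(\mathcal I-I,\ \xi-n+p+C), \tag{14}$$

measured in the same norm. This norm is Euclidean after a diagonal scaling. Newton steps and gradients require only banded solves, at a cost of $O(N)$ operations.

We shall use two observations. Firstly, *every $z$ is an exact solution for another device*. If $F(z)=(\iota,\zeta)$, that device has current $I+\iota$, doping $C-\zeta$ and the same contact values.

Secondly, Eq. (9) integrates the current relations of Eq. (6) exactly on each cell. This extends $n$ and $p$ to continuous functions of $x$ which are monotone on each cell, hence positive. Now replace each interior node by an interval of length $w_i$, producing an interval $[0,T]$ with $T\le2$. Let $\chi$ be the indicator function of the cells and $\omega$ that of the new intervals. With $J:=J_n$, the discrete equations become

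$$n'=\chi(nE+a),\quad p'=-\chi(pE+b),\quad\lambda^2E'=\omega(n-p-C),\quad J'=\omega R, \tag{15}$$

where $a:=J/\mu_n$ and $b:=(I-J)/\mu_p$. Here $\int\chi=1$ and $\int\omega\le1$. The choice $\chi=\omega=1$, $T=1$ recovers Eq. (6).

## 4. Mathematical properties

Let $\nu,\pi,e,g,\iota$ denote variations of $n,p,E,J,\mathcal I$. The equation $F'(z)\dot z=(\iota,\zeta)$ is equivalent to

$$\begin{aligned}g'&=\omega(R_n\nu+R_p\pi),&\nu'&=\chi(E\nu+ne+g/\mu_n),\\ \lambda^2e'&=\omega(\nu-\pi+\zeta),&\pi'&=-\chi(E\pi+pe+(\iota-g)/\mu_p),\end{aligned} \tag{16}$$

with $\nu=\pi=0$ at both ends. In the variables $(g,\nu,e,-\pi)$, this system has a sign pattern which keeps second-order minors nonnegative. That property of the pattern is known [14,15]. We need the following quantitative consequence.

**Lemma 3.** *Let $A=(a_{ij})$ be an integrable $4\times4$ matrix function on $[0,T]$ with $a_{ij}\ge0$ for $|i-j|=1$, $a_{ij}=0$ for $|i-j|=2$, and $a_{14},a_{41}\le0$. Suppose that $\int\sum|a_{ij}|\le M$ and $\int a_{21}\cdot\int a_{43}\ge1/M$. Then, for every integrable $\phi$, the problem*

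$$y'=Ay+\phi,\qquad y_2=y_4=0\ \text{ at both ends},$$

*has a unique solution. Moreover, $\max|y|\le M'\int|\phi|$, where $M'$ depends only on $M$.*

**Proof.** Let $u,v$ be the homogeneous solutions starting at the first and third unit vectors, and put $m_{ij}:=u_iv_j-u_jv_i$. Writing $Dm_{ij}:=m_{ij}'-(a_{ii}+a_{jj})m_{ij}$, we find

$$\begin{aligned}Dm_{12}&=a_{23}m_{13}-a_{14}m_{24},\\ Dm_{13}&=a_{32}m_{12}+a_{34}m_{14}+a_{12}m_{23}-a_{14}m_{34},\\ Dm_{14}&=a_{43}m_{13}+a_{12}m_{24},\\ Dm_{23}&=a_{21}m_{13}+a_{34}m_{24},\\ Dm_{24}&=-a_{41}m_{12}+a_{21}m_{14}+a_{43}m_{23}+a_{23}m_{34},\\ Dm_{34}&=-a_{41}m_{13}+a_{32}m_{24}.\end{aligned} \tag{17}$$

All coefficients on the right are nonnegative. Initially, $m_{13}=1$ and the other minors vanish, so all minors remain nonnegative. Retaining only the contributions along $13\to23\to24$ and $13\to14\to24$ gives

$$m_{24}(T)\ge e^{-M}\iint_{s<t}[a_{21}(s)a_{43}(t)+a_{43}(s)a_{21}(t)]\,ds\,dt\ge e^{-M}/M.$$

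But $m_{24}(T)$ is the determinant of the shooting equations for $y_1(0)$ and $y_3(0)$. Gronwall's inequality and Cramer's rule complete the proof. □

We next bound the coefficients of Eq. (16).

**Lemma 4.** *A positive solution of Eqs. (10) and (11) with $|I|\le K$ satisfies*

$$|J|,\ |E|,\ n,\ p\le K^c,\qquad\int_0^1n\,dx,\ \int_0^1p\,dx\ge K^{-c}. \tag{18}$$

*If $R=0$ and the mobilities are constant, then also $n,p\ge K^{-c}$.*

**Proof.** Put $q:=np$ and $\rho:=n-p$, so that $q'=\chi(ap-bn)$. Eq. (15) keeps its form under reflection of the interval, with $E$, $J$ and $I$ changing sign.

(i) *Currents.* Suppose that $J(T)>\max(I,0)$. On any interval ending at $T$ on which $J>\max(I,0)$, we have $q'\ge0$. There $q\le1$, so $R\le0$ and $J\ge J(T)$. The inequality therefore persists on all of $[0,T]$, which forces $q(0)<1$, a contradiction. Thus $J(T)\le\max(I,0)$ and, by reflection, $J(0)\ge\min(I,0)$. Since $R\ge-K$, it follows that $|J|,|I-J|\le2K$. Hence $|a|,|b|\le A:=2K^2$.

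(ii) *Field.* Choose $M=K^c\ge2A$ with $Ke^{-M}+A/M<1/K$, and put $D:=2K^3$. Wherever $E>M$, Eq. (15) gives

$$\rho'\ge0\ \text{ if }|\rho|\ge1,\qquad n'\ge0\ \text{ if }n\ge1,\qquad p'\le0\ \text{ if }p\ge1. \tag{19}$$

Also, $E$ falls by at most $D$ as we move right through a region where $\rho\ge-K$, or left through one where $\rho\le K$.

Suppose that $E(t_0)>M+2D$. If $\rho(t_0)\ge0$, then Eq. (19) keeps $\rho\ge-1$ to the right of $t_0$, so that $E(T)>M+D$. Moving left from $T$, it keeps $n\le K$, so that $E>M$ everywhere. If $\rho(t_0)<0$, we similarly obtain $E(0)>M+D$, then $p\le K$, and again $E>M$ everywhere. In either case $p(T)\le Ke^{-M}+A/M<1/K$, which is false. By reflection, $|E|\le\bar E:=M+2D$.

(iii) *Densities.* We return to the variable $x$. Let $S$ be the largest value of $n$ and $p$, and suppose that $S>3K$. It is attained at an interior node, say by $n$. Within distance $r:=1/(\bar E+A)$ of this node, $n\ge S/3$, so this window contains no contact. Since $q\le1+2AS$, we have $p\le1+6A$ in the window. The nodes in the window have total weight at least $r$. Summing Eq. (11) over them gives

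$$r(S/3-1-6A)\le2K^2\bar E+K.$$

Thus $S\le K^c$. Consequently $|n'|,|p'|\le K^c$, and the contact values give the lower bounds in Eq. (18).

(iv) *No recombination.* Now $a$ and $b$ are constant, and by (i) we may reflect so that both are nonnegative. If $(a+b)S\le\frac12$, then $q\ge\frac12$ and $n,p\ge1/(2S)$. Otherwise, the identity $a\int p=b\int n$ and Eq. (18) give $a,b\ge K^{-c}$. The differential equations then yield $n\ge\min(n(0),a/\bar E)$ and $p\ge\min(p(1),b/\bar E)$. □

These two lemmas yield our principal result.

**Theorem 2** (Global convergence). *Under the hypotheses of Section 3, and on any mesh:*

(i) *The map $F$ is a diffeomorphism of $\mathbb R^N$. In particular, the discrete equations have exactly one positive solution for each current.*

(ii) *The algorithm of Section 2 converges q-quadratically to this solution from every $z_0$ and every $\delta_0>0$.*

(iii) *Let $K$ also bound $|I|$, $\|F(z_0)\|$, $\delta_0$ and $1/\delta_0$. For $\varepsilon\le\frac14$, we have $\|F\|\le\varepsilon$ after at most $M+\log_2\log_2(1/\varepsilon)$ steps, where $M$ depends only on $K$ and $R$.*

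**Proof.** Enlarge $K$, if necessary, as in (iii). Every $z\in\mathcal L$ solves a device problem whose doping norm and current are at most $3K$. Hence Lemma 4 bounds the coefficients of Eq. (16) throughout $\mathcal L$.

Apply Lemma 3 to Eq. (16) with $y=(g,\nu,e,-\pi)$, treating $\iota$ and $\zeta$ as data. The nonzero off-diagonal entries are

$$a_{12}=\omega R_n,\quad a_{21}=\chi/\mu_n,\quad a_{23}=\chi n,\quad a_{32}=a_{34}=\omega/\lambda^2,$$

$$a_{43}=\chi p,\quad a_{14}=-\omega R_p,\quad a_{41}=-\chi/\mu_p.$$

They have the required signs, and Eq. (18) bounds $\int a_{43}$ from below. Since $\dot z=(e_1,\nu-\pi+\zeta)$, this bounds $(F')^{-1}$.

To bound $F'$, omit the equation for $e$, regard $e$ as data, and append $\iota'=0$. Lemma 3 now applies with $y=(-\iota,\pi,g,\nu)$. The nonzero off-diagonal entries are

$$a_{21}=a_{23}=\chi/\mu_p,\quad a_{32}=\omega R_p,\quad a_{34}=\omega R_n,\quad a_{43}=\chi/\mu_n.$$

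Thus $\nu$, $\pi$ and $\iota$ are bounded by a multiple of $\max|e|$. The second variations satisfy the same system, with forcing terms bilinear in the first variations. This bounds $F''$.

We have verified Eq. (5) with $\Gamma$ depending only on $K$ and $R$. Theorem 1 gives convergence to a zero, together with the step count.

The difference of two solutions with the same current satisfies Eq. (16) with $\iota=\zeta=0$. Here $E$ is taken from one solution, $n$ and $p$ from the other, and $R_n,R_p$ are averaged along a segment. By Lemma 3, the difference vanishes. As $C$ and $I$ are arbitrary, $F$ is bijective. Since $z_0$ is arbitrary, $F'$ is everywhere nonsingular. □

The starting point $z_0=0$ has a residual bounded independently of the mesh. Indeed, $E=0$ and $R\ge-K$ give $n,p\le K+K^2$, which bounds $R$ and then the currents. The bound is $K^c$ when $R=0$ and $|I|\le K$.

**Corollary.** *Under the same hypotheses, with data piecewise continuous in $x$, Eq. (6) has exactly one solution with $n,p\ge0$ for each current.*

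**Proof.** The uniqueness argument applies with $\chi=\omega=1$. For existence, let $h\to0$. Lemma 4 bounds $n,p,E,J$ and their difference quotients. By the Arzelà–Ascoli theorem, a subsequence converges uniformly, and its limit satisfies the integrated form of Eq. (6). □

The constant of Lemma 3 is exponential in $K$. When there is no recombination, we can do much better. The reason is that the *cumulative* densities satisfy a cooperative elliptic system which can also be put in divergence form.

**Lemma 5.** *Let $R=0$, let the mobilities be constant, and let $n,p,E$ be as in Lemma 4. Suppose that $X,Y\in W^{2,\infty}(0,1)$ and $g\in\mathbb R$ satisfy*

$$\begin{aligned}X''-EX'-\lambda^{-2}n(X-Y)&=g/\mu_n+\phi_1,\\ Y''+EY'+\lambda^{-2}p(X-Y)&=g/\mu_p+\phi_2,\end{aligned} \tag{20}$$

*with $X'=Y'=0$ at both ends and $|\phi_1|,|\phi_2|\le\epsilon$. Then $g$, $X-Y$, and the first two derivatives of $X$ and $Y$ are bounded by $K^c\epsilon$.*

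**Proof.** (i) Suppose that $g>K\epsilon$. At a point where $\max(X,Y)$ is largest, the larger function has zero derivative. By Eq. (20), it is strictly convex nearby, which is impossible. The same argument at the minimum excludes $g<-K\epsilon$. Hence $|g|\le K\epsilon$.

(ii) Multiply the first equation by $p$ and the second by $n$. Since $p'=-pE-b$ and $n'=nE+a$, we obtain

$$(pX')'+bX'-k(X-Y)=r_1,\qquad(nY')'-aY'+k(X-Y)=r_2, \tag{21}$$

where $k:=np/\lambda^2$ and $|r_1|,|r_2|\le K^c\epsilon$. Note that $a$ and $b$ are constant.

Let $m^+$ and $m^-$ be the largest and smallest of the four boundary values of $X$ and $Y$. Following Stampacchia's truncation method, test Eq. (21) with $\hat X:=(X-m^+)_+$ and $\hat Y:=(Y-m^+)_+$. The first-order terms integrate to zero, and $(X-Y)(\hat X-\hat Y)\ge0$. Thus

$$\int(p\hat X'^2+n\hat Y'^2)\le K^c\epsilon\max(\hat X+\hat Y).$$

As $n,p\ge K^{-c}$, this gives $X,Y\le m^++K^c\epsilon$. Likewise, $X,Y\ge m^--K^c\epsilon$.

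(iii) We claim that $|X-Y|\le K^c\epsilon$ at an end where $m^+$ or $m^-$ is attained. All cases are alike, so let $X(0)=m^+$ and $u:=X(0)-Y(0)\ge0$. The vector $(X',Y',X-Y)$ starts at $(0,0,u)$ and satisfies a linear system with coefficients at most $K^c$. For $x\le K^{-c}$, it therefore moves by at most $K^cx(u+\epsilon)$.

For a suitable $r=K^{-c}$, Eq. (20) now gives $X''\ge K^{-c}u-K^c\epsilon$ on $[0,r]$. Integrating twice and using $X(r)\le m^++K^c\epsilon$ proves the claim. If $m^+$ and $m^-$ are attained at the same end, then $m^+-m^-\le K^c\epsilon$. So, in every case, $|X-Y|\le K^c\epsilon$ at both ends.

(iv) Subtract a common constant so that $X(0)=0$, and let $S$ be the largest value of $|X|$ and $|Y|$. Integrating the sum of the two equations in (21), and using (iii), gives $|(a-b)X(1)|\le K^c\epsilon$. Testing them with $X$ and $Y$ gives

$$\int[pX'^2+nY'^2+k(X-Y)^2]=\tfrac12[bX^2-aY^2]_0^1-\int(r_1X+r_2Y)\le K^c\epsilon S.$$

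For the last inequality, write $bX^2-aY^2=(b-a)X^2+a(X-Y)(X+Y)$. It follows that $S\le K^c\epsilon+(K^c\epsilon S)^{1/2}$, whence $S\le K^c\epsilon$. Integration of Eq. (21) from $0$ bounds the first derivatives, and Eq. (20) bounds the second. □

**Theorem 3** (Polynomial complexity). *There are absolute constants $c_1,c_2$ with the following property. If $R=0$, the mobilities are constant and $h\le K^{-c_1}$, then Theorem 2(iii) holds with $M=K^{c_2}$. Each step costs $O(N)$ operations.*

**Proof.** We show that Eq. (5) holds with $\Gamma=K^c$. As before, Lemma 4 applies throughout $\mathcal L$.

Consider Eq. (16) with $|\iota|,\|\zeta\|\le1$. In the variable $x$, put

$$X:=\lambda^2e_1+\int_0^x\nu,\qquad Y:=\int_0^x\pi.$$

Then $\lambda^2e=X-Y+Q$, where

$$Q(x):=\sum_{x_i<x}w_i(\nu_i-\pi_i+\zeta_i)-\int_0^x(\nu-\pi).$$

If $\Lambda:=\operatorname{ess\,sup}|\nu'-\pi'|$, then $|Q|\le1+2h\Lambda$. Eq. (20) holds with $\phi_1=nQ/\lambda^2$ and $\phi_2=-pQ/\lambda^2-\iota/\mu_p$. Lemma 5 therefore gives $\Lambda\le K^c(1+h\Lambda)$, so that $\Lambda\le K^c$ if $c_1$ is large enough. The same lemma now bounds $e$, $\nu$ and $\pi$, and hence $(F')^{-1}$, by $K^c$.

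For $F'$ and $F''$, normalize $\psi(0)=0$ and use the explicit formulas

$$n(x)=e^{\psi(x)}\,\frac{n(0)\int_x^1e^{-\psi}+n(1)e^{-\psi(1)}\int_0^xe^{-\psi}}{\int_0^1e^{-\psi}},\qquad a=\frac{n(1)}{\int_0^1e^{\psi(1)-\psi}}-\frac{n(0)}{\int_0^1e^{-\psi}}.$$

Each numerator and denominator is a positive combination of exponentials of linear forms in $E$. These forms are bounded by $3\max|E|$. Consequently, the first two derivatives of each quotient with respect to $E$, in the maximum norm, are at most $c$ times the quotient itself. We have $n\le K^c$, and both denominators in $a$ are at least $1/(1+\max|E|)$. The same reasoning applies to $p$ and $b$. Thus $\|F'\|,\|F''\|\le K^c$. □

## 5. Prescribed voltage

By Theorem 2, the solutions for all voltages form a single smooth curve, $I\mapsto z(I)$. To locate a given voltage on it, we now assume that the device is unilluminated:

$$R\ge0\quad\text{when }np\ge1. \tag{22}$$

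**Lemma 6.** *Under Eq. (22), the voltage of a positive discrete solution has the sign of its current whenever $I\ne0$. If $|V|\le K$, then $|I|$ is bounded in terms of $K$ alone. If, in addition, $R=0$, the mobilities are constant and $h\le(K+|I|)^{-c}$ for a suitable $c$, then $|I|\le K^c$.*

**Proof.** The first part is the usual maximum principle for quasi-Fermi levels [10]. Let $\psi'=\chi E$ with $\psi(0)=\ln n(0)$, and put $u:=\ln n-\psi$, $v:=-\ln p-\psi$. Both run from $0$ to $V$, and $R(u-v)\ge0$. For a nondecreasing $C^1$ function $\Phi$, differentiation of $J\Phi(u)+(I-J)\Phi(v)$ gives

$$I[\Phi(V)-\Phi(0)]=\int\omega R\,[\Phi(u)-\Phi(v)]+\int\chi\left[\frac{J^2\Phi'(u)}{\mu_nn}+\frac{(I-J)^2\Phi'(v)}{\mu_pp}\right]. \tag{23}$$

Every term on the right is nonnegative. Taking $\Phi$ to be the identity gives

$$IV\ge I^2\int\frac{\chi}{\mu_nn+\mu_pp}, \tag{24}$$

which proves the assertion about signs. Taking $\Phi$ to vanish on $[-|V|,|V|]$, with $\Phi'>0$ elsewhere, gives $|u|,|v|\le|V|$.

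Let $m:=|V|+\ln K$, which bounds $|\psi|$ at the contacts. On an interval where $\psi>m$, we have $n>p$, so that $E$ can fall there by at most $K^3$. Since $\psi=m$ at both ends of a maximal such interval, $\psi\le m+K^3$. Likewise, $\psi\ge-m-K^3$. This bounds $n$ and $p$, and Eq. (24) then bounds $I$.

For the last assertion, we work in $x$ and reflect so that $a,b\ge0$. The substitution $(n,p,E,C)(x)\to(p,n,E,-C)(1-x)$ exchanges $a$ and $b$, so we may take $a\ge b$. With these signs, Eq. (19) holds wherever $E>0$, and $E>M$ everywhere would give $p(1)\le Ke^{-M}$. Part (ii) of the proof of Lemma 4 therefore yields $E\le K^c$, regardless of $I$. By Eq. (7), $\int|E|\le K^c$.

By Lemma 4 and the condition on $h$, the integral $\int_x^1\rho$ differs from $\sum_{x_i>x}w_i\rho_i$ by at most $1$. Hence Eq. (11) and $q'=(a-b)p-b\rho$ give

$$q(x)+(a-b)\int_x^1p=1+b\int_x^1\rho\le1+bK^c(1+|E(x)|).$$

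Integrating over $x$,

$$\int q+(a-b)\int xp\le1+bK^c. \tag{25}$$

If $b\ge1$, we use $V^2=\int(a/n)\int(b/p)\ge ab/\int q$ and obtain $a\le K^c$. If $b<1$, then $p'\ge-K^cp-1$ gives $\int xp\ge K^{-c}$, and Eq. (25) again yields $a\le K^c$. □

Given $V$ and $\varepsilon$, we now proceed as follows. A *run* is an application of the algorithm from $z_0=0$, $\delta_0=1$, stopped when $\|F\|\le\varepsilon$.

1. Perform runs for $I=\pm1,\pm2,\pm4,\dots$ until the two computed voltages bracket $V$.
2. Bisect the interval of currents, keeping the computed voltages on either side of $V$, until its length is at most $\varepsilon$.
3. Return the point with voltage $V$ on the segment joining the two final iterates. This is a linear interpolation, since Eq. (7) is affine in $z$.

**Theorem 4** (Arbitrary bias). *Assume the hypotheses of Section 3 and Eq. (22), and let $|V|\le K$. There is an $M$, depending only on $K$ and $R$, such that the following holds for $\varepsilon\le1/M$ on every mesh.*

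*The procedure makes at most $M+\log_2(1/\varepsilon)$ runs, each of at most $M+\log_2\log_2(1/\varepsilon)$ steps. Its output has voltage $V$, satisfies Eq. (10), and has $\|\xi-n+p+C\|\le M\varepsilon$.*

*If $R=0$, the mobilities are constant and $h\le K^{-c}$ for a suitable $c$, then we may take $M=K^c$.*

**Proof.** Each run returns an exact solution for a doping of norm at most $K+1$ and a current within $\varepsilon$ of its target. By Lemma 6, the first stage ends at a current bounded in terms of $K$, and bounded by $K^c$ in the special case. Theorems 2 and 3 then give the counts, with one $\Gamma$ serving for all runs.

Let $z_\pm$ be the final iterates, and form $F$ with the target current of $z_-$. Then $\|F(z_-)\|\le\varepsilon$ and $\|F(z_+)\|\le2\varepsilon$. The preimage of the segment joining these two values is a curve in $\mathcal L$, so that $\|z_+-z_-\|\le3\Gamma\varepsilon$. If $3\Gamma^2\varepsilon\le1$, then the segment from $z_-$ to $z_+$ also lies in $\mathcal L$. On it, $\|F\|\le(1+3\Gamma^2)\varepsilon$. □

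No monotonicity of the current–voltage characteristic is needed, so devices with several steady states are included. Indeed, at a solution, the Jacobian of the voltage-driven equations is singular precisely where $dV/dI=0$, because its null vectors must be multiples of $dz/dI$. The procedure never uses that Jacobian.

## 6. The $p$–$n$ diode example

Consider a diode with any bounded doping profile, abrupt or graded, and with Shockley–Read–Hall recombination:

$$R=\frac{np-1}{\tau_p(n+n_*)+\tau_n(p+p_*)},$$

where the four constants are positive. This has the sign of $np-1$. Moreover,

$$R_n=\frac{p\,[\tau_pn_*+\tau_n(p+p_*)]+\tau_p}{[\tau_p(n+n_*)+\tau_n(p+p_*)]^2}>0,$$

and likewise $R_p>0$. Theorems 2 and 4 therefore apply under any forward or reverse bias. They still apply if a radiative term, proportional to $np-1$, is added. Theorem 2 also permits a bounded optical generation rate to be subtracted from $R$.

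In particular, the space-charge neutral initial guess of [11] always leads to convergence in the current-driven formulation. At an abrupt junction, its residual need not remain bounded as the mesh is refined. The mesh-independent step count does hold for $z_0=0$.

## 7. Conclusion

We have proved that a model-trust region algorithm solves the one-dimensional current-driven device equations from any starting point, for field-independent mobilities and recombination laws satisfying Eq. (8). The step count is bounded independently of the mesh, and prescribed voltages for unilluminated devices follow by bisection. For zero recombination, constant mobilities and fine meshes, the total work is linear in the number of nodes and polynomial in the magnitude of the data.

That bound is not polynomial in the number of digits of the data. We have not tried to optimize its exponent, and we report no numerical experiments. Whether a polynomial bound persists with recombination is left open. Field-dependent mobilities, avalanche generation and Auger recombination can destroy the sign pattern of Lemma 3, and higher dimensions would require a different argument.
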